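# The exact recovery region of iterative hard thresholding, and recovery of linear sparsity from Fourier measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis and Thompson bounded the phase transition of Iterative Hard Thresholding (IHT) for Gaussian matrices by showing that the signal is its only fixed point. They asked how to close the gap to observed performance, and how to treat other measurement schemes. For random signals and noiseless measurements we give a deterministic recursion that depends on the matrix only through its limiting spectrum. For Gaussian and Rademacher matrices, at every undersampling ratio and every linearly stable stepsize, IHT converges to the signal at a dimension-free linear rate if and only if the error of the recursion tends to zero. The same recursion determines the region of approximate recovery for randomly subsampled real Fourier, cosine and Hadamard transforms. For these transforms it also determines exact recovery, provided that the oversampling ratio is below an absolute constant and the stepsize is close to one. Unmodified IHT therefore recovers signals of linear sparsity $k$ from $O(k\ln(N/k))$ such measurements, and for $\pm1$ signals the sharp constant at high undersampling is $2$. This holds although subsampled Hadamard matrices have no restricted isometry property in this regime and give IHT infinitely many spurious fixed points.

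## 1 Introduction

The basic problem of compressed sensing is to find a $k$-sparse vector $x^*\in\mathbb R^N$ from $n<N$ linear measurements $b=Ax^*$. Iterative Hard Thresholding (IHT) [BD] alternates a gradient step on $\frac12\|Ax-b\|^2$ with a projection onto the $k$-sparse vectors. We study it in the following standard limit.

**Definition 1.1 (Proportional-growth asymptotic).** We let $N\to\infty$ with $n/N\to\delta$ and $k/n\to\rho$, where $\delta,\rho\in(0,1)$ are fixed.

In experiments, IHT succeeds in a sharply delimited part of the $(\delta,\rho)$ plane, both for Gaussian matrices and for fast subsampled transforms [BT]. The existing theory accounts for little of this.

For Gaussian matrices, Cartis and Thompson [CT] improved on the guarantees given by the restricted isometry property (RIP). They excluded all spurious fixed points by a union bound over supports. The resulting condition requires $n\ge138k$ at best. They left open the exact recovery region, the necessity of so strong a requirement, and the treatment of other ensembles. For subsampled Fourier-type matrices, the guarantees for IHT that we know of pass through the RIP [RV, HR]. They need $n/k$ to grow like a power of $\ln N$, and so say nothing under Definition 1.1. Some logarithmic loss is unavoidable in the RIP [BLM, BLLMR].

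Much more is known for $\ell_1$-minimization. Its Gaussian phase transition was found by Donoho and Tanner [DT], and Chen et al. [CZJDL] recently proved that subsampled transforms share it. Their proof uses convexity to pass from an approximate certificate to exact recovery.

A separate literature describes a fixed number of steps of first-order methods, heuristically in [Mi] and rigorously, for Lipschitz updates and Gaussian matrices, in [CMW]. Universality for structured matrices, with Lipschitz or polynomial updates, is proved in [DLS, DSL, WZF, GJKP]. Non-asymptotic versions for independent entries appear in [Ha]. The closest of these to our work is that of Dudeja, Sen and Lu [DSL]. From it we take the form of our matrix assumption and the reduction to divergence-free updates (see also [MP]). These results do not give exact recovery by IHT. Hard thresholding is discontinuous, and a Hadamard matrix has null vectors of sparsity $o(N)$, so a fixed number of steps does not bring the error within reach of the RIP.

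Our contributions are the following.

**1) We determine the recovery region for Gaussian and Rademacher matrices.** We define deterministic numbers $\sigma_0,\sigma_1,\dots$ by a recursion. For all $\delta,\rho$ and every stepsize $\alpha$ with $\alpha(1+\sqrt\rho)^2<2$, IHT converges to $x^*$ at a dimension-free linear rate exactly when $\inf_m\sigma_m=0$ (Theorem 5.3).

**2) We follow IHT on structured matrices for a growing number of steps.** The recursion predicts the error for $\frac1{60}\ln\ln N$ iterations, with an accuracy better than every power of $1/\ln N$ (Theorem 4.3). The matrix may be deterministic. The proof uses Stein's method and a parity argument in place of moment expansions.

**3) We prove exact recovery of linear sparsity from subsampled transforms.** When $\rho$ and $|\alpha-1|$ are below an absolute constant, the criterion $\inf_m\sigma_m=0$ is again necessary and sufficient (Theorem 5.4). For $\pm1$ signals the transition lies at $\rho\sim1/(2\ln(1/\delta))$ as $\delta\to0$, as it does for $\ell_1$-minimization (Corollary 5.5).

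**4) We show that recovery does not require a unique fixed point.** For subsampled Hadamard matrices and any $\alpha<1$, IHT has infinitely many fixed points at every $(\delta,\rho)$ (Proposition 5.6).

**Outline of the paper.** Section 2 gives the algorithm, the assumptions and the recursion. Section 3 contains deterministic conditions for local convergence, and Section 4 the probabilistic estimates. The recovery results are stated, discussed and proved in Section 5, and Section 6 concludes. The two appendices prove Theorem 4.3.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We put $\Lambda=\operatorname{supp}(x^*)$, and $M_{ST}$ denotes a submatrix. For a measure $\nu$ we write $\nu(R)=\int R\,d\nu$. "W.h.p." means with probability tending to one. Constants $c,C$ do not depend on $N$ or on the iteration count, and may depend on the fixed parameters unless called absolute. Throughout,
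$$\epsilon=\delta\rho,\qquad t=\left\lfloor\tfrac1{60}\ln\ln N\right\rfloor,\qquad L=e^{t^5},\qquad K=e^{\sqrt{\ln N}}.$$

## 2 Iterative hard thresholding and its state evolution

Given a stepsize $\alpha>0$, IHT starts from $x^0=0$ and computes
$$y^m=x^m+\alpha A^T(b-Ax^m),\qquad x^{m+1}=\mathcal H_k(y^m).$$
Here $\mathcal H_k$ keeps $k$ entries of largest magnitude, with index set $\Gamma^{m+1}$, and sets the others to zero. Ties are broken arbitrarily.

Put $G=A^TA$, $M=I-\alpha G$ and $e^m=x^m-x^*$, so that $y^m=x^*+Me^m$. The vector $x^{m+1}$ is at least as close to $y^m$ as $x^*$ is, and both vanish outside $\Lambda\cup\Gamma^{m+1}$. Hence, as in [BD],
$$\|e^{m+1}\|\le2\|(Me^m)_{\Lambda\cup\Gamma^{m+1}}\|.\tag{2.1}$$

**H.1** The entries of $x^*$ are independent of $A$ and are i.i.d. copies of a symmetric random variable $X^*$. We assume $\mathbb P(X^*\ne0)=\epsilon$, $\mathbb E|X^*|^4<\infty$, and $\mathbb P(0<|X^*|\le u)\le Cu$ for all $u>0$. We take $k=|\Lambda|$.

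This includes $\pm1$, uniform and Gaussian nonzero entries.

**H.2** There are a constant $B$ and a probability measure $\nu$ on $[0,B]$, with mean $1$ and positive variance, such that $\|G\|\le B$ and
$$\max_{i,j}\big|(G^p-\nu(\lambda^p)I)_{ij}\big|\le KN^{-1/2}\qquad(1\le p\le\ln\ln N).$$

We consider two families of matrices.

* **I.i.d. matrices.** Here $n=\lfloor\delta N\rfloor$, and $\sqrt n\,A$ has independent standard Gaussian entries or independent Rademacher entries. The measure $\nu$ is the Marchenko–Pastur limit of the spectrum of $G$.
* **Subsampled transforms.** Let $\Phi$ be an $N\times N$ orthogonal matrix with entries $O(N^{-1/2})$, such as the real Fourier, cosine or Walsh–Hadamard matrix. Each row belongs to $\Omega$ independently with probability $\delta$, and $A$ consists of the rows of $\delta^{-1/2}\Phi$ in $\Omega$. The measure $\nu$ has mass $1-\delta$ at $0$ and mass $\delta$ at $1/\delta$.

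In both cases
$$\nu(\{0\})=1-\delta,\qquad\operatorname{Var}(\nu)\le1/\delta,\qquad\operatorname{supp}\nu\subseteq[0,4/\delta].\tag{2.2}$$

**Lemma 2.1.** *Both families satisfy H.2 w.h.p.*

*Proof.* For a subsampled transform, $G^p-\nu(\lambda^p)I=\delta^{1-p}(G-I)$. By Hoeffding's inequality, w.h.p.
$$\max_{i,j}|(G-I)_{ij}|\le C\sqrt{\ln N/N}.\tag{2.3}$$

For an i.i.d. matrix, $\|G\|\le5/\delta$ w.h.p. [BY]. Expand $(G^p)_{ij}$ over walks in the complete bipartite graph. In its second moment only walks using each edge an even number of times contribute, and these have at most $2p+1$ vertices. The usual moment computation for the Marchenko–Pastur law therefore gives $\mathbb E(G^p-\nu(\lambda^p)I)_{ij}^2\le(Cp)^{Cp}/N$. Each entry is a polynomial of degree $2p$, so by hypercontractivity its $L^q$ norm is at most $q^p$ times its $L^2$ norm. Take $q=\ln N$ and apply Markov's inequality. ∎

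Deterministic unit-norm tight frames with $n=\lfloor\delta N\rfloor$ and coherence $O(N^{-1/2})$ also satisfy H.2, since for them $G^p=(N/n)^{p-1}G$.

We now define the recursion. Let $g,\xi_0,\xi_1,\dots$ be independent standard Gaussians, and write $X^*=\phi(g)$ with $\phi$ odd and nondecreasing. We use polynomials $\mathbf p(\lambda)$ whose coefficients are square-integrable random variables, and set
$$\bar{\mathbf p}=\int\mathbf p\,d\nu,\qquad\mathbf p^\circ=\mathbf p-\bar{\mathbf p},\qquad\langle\mathbf p,\mathbf q\rangle=\int\mathbb E[\mathbf p(\lambda)\mathbf q(\lambda)]\,d\nu(\lambda).$$

**Definition 2.2 (State evolution).** Put $X^0=0$ and $\mathbf e_0=F^0=-X^*$. For $m\ge0$, do the following.

1. Set $\mathbf w_m=(1-\alpha\lambda)\mathbf e_m$. By Cholesky factorization, choose $Z^m\in\operatorname{span}(\xi_0,\dots,\xi_m)$ with $\mathbb E[Z^mZ^r]=\langle\mathbf w_m^\circ,\mathbf w_r^\circ\rangle$ for $r\le m$.
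2. Set $Y^m=X^*+\bar{\mathbf w}_m+Z^m$ and $X^{m+1}=Y^m\mathbf 1\{|Y^m|>\tau_m\}$, where $\mathbb P(|Y^m|>\tau_m)=\epsilon$.
3. Write $X^{m+1}-X^*=F^{m+1}+\sum_{r\le m}a_{mr}Z^r$ with $F^{m+1}$ orthogonal to $Z^0,\dots,Z^m$. Set $\mathbf e_{m+1}=F^{m+1}+\sum_{r\le m}a_{mr}\mathbf w_r^\circ$.

The predicted error is $\sigma_m=\|X^m-X^*\|_2$.

Lemma 4.1 shows that these steps are well defined. By construction $\mathbf w_m=\sum_{s\le m}R_{ms}(\lambda)F^s$ for real polynomials $R_{ms}$ of degree at most $m+1$. The variable $\lambda$ stands for the matrix $G$, and $X^m$ for a typical entry of $x^m$.

## 3 Deterministic conditions for local convergence

In this section $A$ and $x^*$ are arbitrary, and $r,s>0$ are such that
$$\|x-x^*\|\le r\quad\Longrightarrow\quad|\Lambda\setminus\operatorname{supp}x|\le s/2.\tag{3.1}$$
Call $T$ *admissible* if $T\supseteq\Lambda$ and $|T\setminus\Lambda|\le s$. If $m\ge1$ and $\|e^m\|,\|e^{m+1}\|\le r$, then $\Lambda\cup\Gamma^m\cup\Gamma^{m+1}$ is admissible. The first condition is therefore immediate from (2.1).

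**Lemma 3.1.** *Suppose $\|M_{TT}\|\le1/4$ for all admissible $T$, and $\|e^{m_0}\|\le r/(1+2\|M\|)$ for some $m_0\ge1$. Then $\|e^{m+1}\|\le\|e^m\|/2$ for all $m\ge m_0$.*

To cover every stable stepsize, we must allow $\|M_{TT}\|$ to be close to $1$. This is possible because errors on the true support are driven by the false entries, while the reverse influence is weak.

**Lemma 3.2.** *For every $\gamma\in(0,1)$ there are $J$, $\zeta>0$, $\gamma_1<1$ and $C_1\ge1$ with the following property. Suppose that, for all admissible $T$, all $0\le j\le J$ and all $s$-sparse $z\in\mathbb R^\Lambda$,*
$$\|M_{TT}\|\le\gamma,\qquad\|M_{T\setminus\Lambda,\Lambda}(M_{\Lambda\Lambda})^jz\|\le\zeta\|z\|.\tag{3.2}$$
*If $m_0\ge1$ and $\|e^{m_0}\|\le r/[C_1(1+2\|M\|)]$, then $\|e^{m_0+m}\|\le C_1\gamma_1^m\|e^{m_0}\|$ for all $m\ge0$.*

*Proof.* Fix $\gamma_1\in(\gamma,1)$ and put $C_1=1+2/(1-\gamma/\gamma_1)$. Let $\kappa_j=j\zeta$ for $j\le J$ and $\kappa_j=j\gamma^j$ for $j>J$. Choose $J$, and then $\zeta$, so that $\sum_j\kappa_j\gamma_1^{-j}\le1/2$.

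Relabel $m_0$ as $0$ and argue by induction on $m$. By the inductive hypothesis and (2.1), $\|e^j\|\le r$ for $j\le m$. Let $P$ and $P_j$ be the coordinate projections onto $\Lambda$ and $\Lambda\cup\Gamma^j$. Put $M_j=P_jMP_{j-1}$, so that $\|M_j\|\le\gamma$, and let $u_j=\|(I-P)e^j\|$. Then
$$e^j=M_je^{j-1}+z^j,\qquad z^j=-y^{j-1}\mathbf 1_{\Lambda\setminus\Gamma^j}.$$
The sets $\Lambda\setminus\Gamma^j$ and $\Gamma^j\setminus\Lambda$ have equal size, and thresholding preferred the second. Thus $\|z^j\|\le u_j$. Iterating gives
$$e^m=M_m\cdots M_1e^0+\sum_{j=1}^mM_m\cdots M_{j+1}z^j.\tag{3.3}$$

Splitting according to the first step that leaves $\Lambda$,
$$(I-P)M_m\cdots M_{j+1}z^j=(I-P)\sum_{i=j+1}^mM_m\cdots M_{i+1}(P_i-P)M(PMP)^{i-j-1}z^j.$$
By (3.2), this has norm at most $\kappa_{m-j}u_j$. Hence $u_m\le\gamma^m\|e^0\|+\sum_{j=1}^{m-1}\kappa_{m-j}u_j$, and inductively $u_m\le2\gamma_1^m\|e^0\|$. Substituting in (3.3) gives $\|e^m\|\le C_1\gamma_1^m\|e^0\|$. ∎

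## 4 Probabilistic analysis

**Roadmap.** Section 4.1 shows that the state evolution is nondegenerate, and that it contracts as though an RIP held at linear sparsity. Section 4.2 relates it to the algorithm. Section 4.3 verifies the conditions of Section 3.

### 4.1 Properties of the state evolution

Let $\Pi$ be the orthogonal projection onto the span of the $\xi_r$.

**Lemma 4.1 (Nondegeneracy).** *Definition 2.2 is well posed, $\Pi F^m=0$, and $\sigma_{m+1}\le2(1+\alpha B)\sigma_m$. For large $N$ and indices at most $t$, the following are bounded by $L$:*

* *the numbers $|a_{mr}|$, $|\nu(R_{ms})|$, $\tau_m$ and $\|Y^m\|_4$;*
* *the coefficients of $R_{ms}$ and the density of $Y^m$;*
* *the norms of the Gram matrices of $(F^s)$ and $(Z^s)$, and of their inverses.*

*Proof.* Let $d_m$ be the distance of $F^m$ from the span of $F^0,\dots,F^{m-1}$, so that $d_0=\sigma_0>0$. Let $v_m$ be the coefficient of $\xi_m$ in $Z^m$. The polynomials $\mathbf w_r^\circ$ with $r<m$ have coefficients in that span, and so does $\mathbf w_m^\circ-\alpha(1-\lambda)F^m$. Therefore $v_m\ge\alpha\operatorname{Var}(\nu)^{1/2}d_m$.

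Let $\mathcal F$ be generated by $g,\xi_0,\dots,\xi_{m-1}$. The variables $F^0,\dots,F^m$ and $Y^m-v_m\xi_m$ are $\mathcal F$-measurable. So if $v_m>0$, then $Y^m$ has a positive density bounded by $1/v_m$, and $\tau_m$ exists. Moreover $d_{m+1}=\|X^{m+1}-\beta\xi_m-V\|_2$ for a constant $\beta$ and an $\mathcal F$-measurable $V$.

Given $\mathcal F$, this variable is affine in $\xi_m$ with slope $v_m-\beta$ where $|Y^m|>\tau_m$, and affine with slope $-\beta$ elsewhere. The Gaussian density is less than $1$, so the square of an affine function of slope $a$ has integral at least $a^2p^3/12$ over a set of Gaussian measure $p$. By Jensen's inequality,
$$12\,d_{m+1}^2\ge(v_m-\beta)^2\epsilon^3+\beta^2(1-\epsilon)^3\ge cv_m^2.$$
Thus $d_m,v_m\ge c^{m+1}$.

The variable $F^m$ is orthogonal to $\xi_r$ by construction for $r<m$, and by independence for $r\ge m$. It follows that $\|\mathbf e_m\|=\sigma_m$ and $\|Y^m-X^*\|_2=\|\mathbf w_m\|\le(1+\alpha B)\sigma_m$. With $S_m=\{X^m\ne0\}\cup\{X^*\ne0\}$, the argument for (2.1) gives
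$$\sigma_{m+1}\le2\|(Y^m-X^*)\mathbf 1_{S_{m+1}}\|_2.\tag{4.1}$$

Both Gram matrices therefore have entries $e^{O(t)}$ and determinants at least $e^{-O(t^2)}$. So their inverses and the $a_{mr}$ are bounded by $e^{O(t^2)}$. Running the recursion bounds the coefficients of $R_{ms}$ by $e^{O(t^3)}$. Since $|X^{m+1}|\le|Y^m|$, it also bounds $\|Y^m\|_4$ by $e^{O(t^4)}$. Finally, $\tau_m\le\|Y^m\|_2/\sqrt\epsilon$. ∎

Let $p_m=\mathbb P(X^m\ne0,X^*=0)$ be the mass of false entries. Then $p_0=0$. For $m\ge1$ we have $p_m=\mathbb P(X^m=0,X^*\ne0)\le\epsilon$, and H.1 gives
$$p_m\le\inf_{u>0}\left(Cu+\sigma_m^2/u^2\right)\le C\sigma_m^{2/3}.\tag{4.2}$$

**Lemma 4.2 (Contraction).** *Assume (2.2). Let $q_m=\epsilon+4p_m\ln(2/p_m)$ and $\varrho_m=\max(q_m,q_{m+1})/\delta$. Then*
$$\sigma_{m+1}\le2\left(|1-\alpha|+2\alpha\sqrt{\varrho_m}+4\alpha\varrho_m\right)\sigma_m.$$

*Proof.* Let $\xi$ be a unit vector in the range of $\Pi$. It is a standard Gaussian independent of $X^*$. Since $\mathbb Ee^{\xi^2/4}<2$, Jensen's inequality gives $\mathbb E[\xi^2\mathbf 1_S]\le4p\ln(2/p)$ for any event $S$ of probability $p$. Hence $\mathbb E[\xi^2\mathbf 1_{S_m}]\le q_m$. In particular,
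$$\|\mathbf e_m^\circ\|=\|\Pi(X^m-X^*)\|_2\le\sqrt{q_m}\,\sigma_m.$$

Put $\mathbf u=(1-\lambda)\mathbf e_m$. Then $Y^m-X^*=(1-\alpha)(X^m-X^*)+\alpha(\bar{\mathbf u}+Z)$, where $Z$ lies in the range of $\Pi$ and $\|Z\|_2=\|\mathbf u^\circ\|$. Because $\nu$ has mean $1$, $\bar{\mathbf u}=\int(1-\lambda)\mathbf e_m^\circ\,d\nu$. So (2.2) gives
$$\|\bar{\mathbf u}\|_2\le\sqrt{q_m/\delta}\,\sigma_m,\qquad\|Z\mathbf 1_{S_{m+1}}\|_2\le\sqrt{q_{m+1}}\,\|\mathbf u\|\le\sqrt{q_{m+1}}\left(\delta^{-1/2}+4\delta^{-1}\sqrt{q_m}\right)\sigma_m.$$
Now apply (4.1). ∎

### 4.2 Tracking the iterates

**Theorem 4.3 (Tracking).** *Suppose H.1 holds and H.2 holds w.h.p. Then w.h.p.*
$$\max_{m\le t}\left|N^{-1/2}\|x^m-x^*\|-\sigma_m\right|\le\exp\left(-(\ln N)^{1/3}\right).$$

The proof is in Appendices A and B.

### 4.3 Restricted isometries around the signal support

We assume H.1 in this subsection.

**Lemma 4.4.** *W.h.p., for all $\beta\in(0,1]$, condition (3.1) holds with $r=\beta\sqrt N$ and any $s\ge C\beta^{2/3}N+2N^{2/3}$.*

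*Proof.* If $i\in\Lambda$ and $x_i=0$, then either $|x_i-x_i^*|>\beta^{2/3}$ or $0<|x_i^*|\le\beta^{2/3}$. The first case occurs at most $\beta^{2/3}N$ times. By H.1 and the Dvoretzky–Kiefer–Wolfowitz inequality, the second occurs at most $C\beta^{2/3}N+N^{2/3}$ times. ∎

**Lemma 4.5 (I.i.d. matrices).** *Let $\alpha(1+\sqrt\rho)^2<2$. There is $\gamma<1$ such that, for any $J$ and $\zeta$ and all sufficiently small $\eta>0$, condition (3.2) holds w.h.p. with $s=\eta N$.*

*Proof.* Choose $\rho'\in(\rho,1)$ and $\beta\in(0,1)$ with $\alpha(1+\sqrt{\rho'}+\beta)^2<2$. For a fixed set of $\lfloor\rho'n\rfloor$ columns, all singular values lie in $[c,1+\sqrt{\rho'}+\beta]$ except with probability $e^{-cN}$. The lower bound is from [LPRT], and the upper bound follows from [BY] and concentration of the operator norm. There are $e^{O(\eta\ln(1/\eta))N}$ admissible sets, each contained in a set of that size. This gives the first inequality, with $\gamma$ independent of $\eta$.

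For the second, condition on $\Lambda$ and $A_\Lambda$, where we may assume $\|A_\Lambda(M_{\Lambda\Lambda})^j\|\le3$. Fix unit vectors $v$ supported off $\Lambda$ and $z\in\mathbb R^\Lambda$. Then $\langle Av,A_\Lambda(M_{\Lambda\Lambda})^jz\rangle$ is subgaussian with variance parameter $9/n$. A union bound over $\frac14$-nets of the $s$-sparse unit vectors, which have size $e^{O(\eta\ln(1/\eta))N}$, completes the proof. ∎

For transforms we use the extrapolation method of Bourgain and Tzafriri, as presented in [Tr].

**Lemma 4.6.** *Let $H$ be symmetric of order at most $2N$, with $\|H\|\le1$ and entries bounded by $N^{-1/2+o(1)}$. Let $T$ contain each index independently with a fixed probability $\vartheta$. Then $\|H_{TT}\|\le20\sqrt\vartheta$ w.h.p.*

*Proof.* Let $p=2\lceil\ln N\rceil$, and write $\mathbb E\operatorname{tr}(H_{TT})^p=\sum_{j\le p}a_j\vartheta^j$. Here $a_j$ is a sum over closed walks with $j$ distinct vertices, so $|a_j|\le(2N)^jp^pN^{-p/2+o(p)}$. For fixed $\beta>0$ and $j\le(\frac12-\beta)p$, this is at most $\vartheta^p$ when $N$ is large.

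The polynomial is bounded by $2N$ on $[0,1]$. By the Bernstein–Walsh inequality it is bounded by $2N7^p$ on the unit circle, and so are all its coefficients. Therefore $\mathbb E\operatorname{tr}(H_{TT})^p\le2N(p+1)7^p\vartheta^{(1/2-\beta)p}$. Markov's inequality gives $\|H_{TT}\|\le7e\,\vartheta^{1/2-\beta}$ w.h.p. Take $\beta$ small. ∎

The next lemma is a weak RIP in the sense of [CP], for a support of linear size.

**Lemma 4.7 (Subsampled transforms).** *Let $s=N/\ln^6N$. W.h.p., $\|(G-I)_{TT}\|\le8002\sqrt\rho$ for all admissible $T$.*

*Proof.* Generate $\Lambda$ by taking a random set $\Lambda'$ of density $\delta$ and keeping each of its elements with probability $\rho$. Lemma 4.6, applied to $\left(\begin{smallmatrix}0&\Phi\\\Phi^T&0\end{smallmatrix}\right)$, gives $\|\Phi_{\Omega\Lambda'}\|\le20\sqrt\delta$. Hence $\|(G-I)_{\Lambda'\Lambda'}\|\le400$. By (2.3), Lemma 4.6 applies conditionally to this matrix divided by $400$. It gives $\|(G-I)_{\Lambda\Lambda}\|\le8000\sqrt\rho$.

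For the other blocks we use the chaining estimate of [RV, Section 3]. After symmetrization it reads as follows. If $H$ is $N\times N$ with entries bounded by $\mu$, and $D$ is diagonal with independent Bernoulli entries, then
$$\mathbb E\max_{|S|\le s}\big\|(H^T(D-\mathbb ED)H)_{SS}\big\|\le C\mu\sqrt s\,(\ln N)^2\|H\|.$$
With $H=\Phi$ and $D$ the indicator of $\Omega$, we obtain $\max_S\|(G-I)_{SS}\|=o(1)$ w.h.p.

Now take $H=G-I$ and let $D$ be the indicator of $\Lambda$. We have $H^2=(\delta^{-1}-1)I+(\delta^{-1}-2)H$. So by (2.3), uniformly over $s$-sparse unit vectors $v$,
$$\|(Hv)_\Lambda\|^2=\epsilon\|Hv\|^2+o(1)\le\rho+o(1).$$
Adding the bounds for the blocks proves the lemma. ∎

## 5 Recovery analysis for IHT

### 5.1 Statement of main recovery results

Assumption H.1 is in force throughout this section.

**Definition 5.1.** IHT *succeeds* if there are $C$ and $\gamma<1$, independent of $N$, such that w.h.p.
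$$\|x^m-x^*\|\le C\gamma^m\|x^*\|\qquad\text{for all }m\ge0.$$
We write $\sigma_*=\inf_m\sigma_m$.

The number $\sigma_*$ depends only on $\alpha$, $\nu$ and the law of $X^*$.

**Theorem 5.2 (Approximate recovery).** *Suppose H.2 holds w.h.p. If $\sigma_*=0$, then for every $\eta>0$ there is a fixed $m$ such that $\|x^m-x^*\|\le\eta\|x^*\|$ w.h.p. If $\sigma_*>0$, then w.h.p. $\|x^m-x^*\|\ge\frac{\sigma_*}{2\sigma_0}\|x^*\|$ for all $m\le t$, and IHT does not succeed.*

**Theorem 5.3 (Exact recovery; i.i.d. matrices).** *Let $A$ be Gaussian or Rademacher, and let $\alpha(1+\sqrt\rho)^2<2$. Then IHT succeeds if and only if $\sigma_*=0$.*

**Theorem 5.4 (Exact recovery; subsampled transforms).** *There is an absolute constant $c_*>0$ with the following property. Let $A$ be a subsampled transform with any $\delta\in(0,1)$, and let $\rho\le c_*$ and $|\alpha-1|\le c_*$. Then IHT succeeds if and only if $\sigma_*=0$.*

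**Corollary 5.5 (Number of measurements).** *Let $A$ belong to either family.*

*(a) There is an absolute constant $c>0$ such that IHT succeeds whenever $|\alpha-1|\le c$ and $\rho\le c/\ln(e/\delta)$.*

*(b) Let $\alpha=1$, let the nonzero entries of $x^*$ be $\pm1$, and let $\eta\in(0,1)$. For all sufficiently small $\delta$, IHT succeeds if $2\rho\ln(1/\delta)\le1-\eta$, and does not succeed if $2\rho\ln(1/\delta)\ge1+\eta$.*

**Proposition 5.6 (Spurious fixed points).** *Let $A$ be a subsampled Walsh–Hadamard transform and let $\alpha<1$. For all $\delta$ and $\rho$, w.h.p. $A$ has a null vector of sparsity $o(N)$ and IHT has infinitely many fixed points.*

### 5.2 Discussion of results

**Fixed points and recovery.** Corollary 5.5(a) and Proposition 5.6 apply together when $\alpha$ is slightly less than $1$. The uniqueness property used in [CT] then fails in the whole phase plane, and IHT succeeds nevertheless. Lemma 4.2 explains how: the vectors that the algorithm produces obey an isometry bound that the matrix itself does not.

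**The stepsize.** For Gaussian matrices, the restriction in Theorem 5.3 is necessary apart from the case of equality. Suppose $\alpha(1+\sqrt\rho)^2>2$. W.h.p. the top eigenvector $v$ of $G_{\Lambda\Lambda}$ is then an expanding direction of $M_{\Lambda\Lambda}$, so convergence to $x^*$ forces $\langle v,e^m\rangle=0$ for some $m$. Fix the sequence of supports and replace $A$ by $\tau A$. This inner product becomes a polynomial in $\tau$ with constant term $-\langle v,x^*\rangle\ne0$. The norm of $A$ has a density given its direction, so the event has probability zero.

**Scope.** The failure statements concern dimension-free convergence and the first $t$ iterations. They do not exclude recovery at a later time. The constant $c_*$ given by the proof is far too small for practical use. For transforms at larger $\rho$, or with other stepsizes, we prove only Theorem 5.2.

### 5.3 Proofs of recovery results

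**Proof of Theorem 5.2.** This follows from Theorem 4.3, since $t\to\infty$. It also gives the "only if" parts of Theorems 5.3 and 5.4. ∎

**Proof of Theorem 5.3.** Let $\sigma_*=0$. Take $\gamma$ from Lemma 4.5, then $J$ and $\zeta$ from Lemma 3.2, and then $s=\eta N$ from Lemma 4.5. By Lemma 4.4, condition (3.1) holds with $r=\beta\sqrt N$ for a fixed $\beta>0$. By Theorem 5.2, the hypothesis of Lemma 3.2 holds w.h.p. at a fixed time $m_0$. The earlier iterates are bounded by (2.1). ∎

**Proof of Theorem 5.4.** Choose $c_*$ so that the hypotheses imply
$$2\left(|1-\alpha|+2\alpha\sqrt{2\rho}+8\alpha\rho\right)\le e^{-660},\qquad|1-\alpha|+8002\,\alpha\sqrt\rho\le\tfrac14.$$
Let $\sigma_*=0$. By (4.2) and the bound $\sigma_{m+1}\le C\sigma_m$, we have $\varrho_m\le2\rho$ whenever $\sigma_m$ is below a fixed positive level. Once that level is reached, Lemma 4.2 applies at every later step, so $\sigma_m\le Ce^{-660m}$.

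Theorem 4.3 now gives $\|e^m\|\le C2^{-m}\sqrt N$ for $m\le t$, and
$$\|e^t\|\le C\sqrt N(\ln N)^{-11}.$$
By Lemma 4.4, condition (3.1) holds with $r=\sqrt N(\ln N)^{-10}$ and $s=N/\ln^6N$. By Lemma 4.7, $\|M_{TT}\|\le1/4$ for all admissible $T$. Lemma 3.1 shows that the error at least halves at every step after $t$. ∎

**Proof of Corollary 5.5.** (a) Since $p_m\le\epsilon$, we have $\varrho_m\le\rho+4\rho\ln(2/(\delta\rho))$, which is uniformly small when $c$ is small. Lemma 4.2 gives $\sigma_{m+1}\le\sigma_m/2$. Apply Theorem 5.3 or 5.4.

(b) *Success.* Limits are taken as $\delta\to0$, uniformly in the permitted $\rho$. We have $Y^0=X^*+Z^0$ with $\operatorname{Var}Z^0\le\rho$. Fix $a\in(\sqrt{1-\eta},1)$. Considering the cases $\tau_0\ge a$ and $\tau_0<a$,
$$p_1\le2e^{-a^2/(2\rho)}+2\epsilon\,e^{-(1-a)^2/(2\rho)}=o(\epsilon),$$
because $\delta\ge e^{-(1-\eta)/(2\rho)}$.

Since $\rho\ln(1/\delta)\le1/2$, the numbers $\varrho_m$ are bounded by an absolute constant, and $\varrho_m=o(1)$ whenever $p_m,p_{m+1}=o(\epsilon)$. Lemma 4.2 therefore gives $\sigma_1^2=o(\epsilon)$, and $\sigma_{m+1}\le C\sigma_m$ with $C$ absolute. For $\pm1$ signals, $p_m\le\sigma_m^2$. So $\sigma_m\le\sigma_1$ implies $\varrho_m=o(1)$ and $\sigma_{m+1}\le\sigma_m/2$. Hence $\sigma_*=0$, and Theorem 5.3 or 5.4 applies.

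*Failure.* We adapt the information argument of [CMW, MW]. We construct variables $O^m$ and let $\mathcal O_m$ be generated by $O^0,\dots,O^{m-1}$. We claim that $X^m$ is $\mathcal O_m$-measurable, and that
$$\mathbf e_m=P_m(\lambda)X^*+\mathbf o_m,\qquad P_m(0)=-1,$$
where $P_m$ is a real polynomial and $\mathbf o_m$ has $\mathcal O_m$-measurable coefficients.

This holds for $m=0$. Given it for $m$, let $T_m$ be $(1-\alpha\lambda)P_m$ minus its $\nu$-mean, and put $O^m=Z^m-T_m(0)X^*$. Then $Y^m-O^m$ is $\mathcal O_m$-measurable. Step 3 of Definition 2.2 gives the claim for $m+1$, with $P_{m+1}=-1+\sum_ra_{mr}(T_r-T_r(0))$.

Let $V_m=\mathbb E\operatorname{Var}(X^*\mid\mathcal O_m)$, so that $\sigma_m^2\ge V_m$ and $V_0=\epsilon$. The $Z^r$ are jointly Gaussian and independent of $X^*$. So some linear combination $Z-T(0)X^*$ of $O^0,\dots,O^m$ is sufficient for $X^*$, where $T$ is the same combination of the $T_r$. By the claim, and then by $\nu(T)=0$ and $\nu(\{0\})=1-\delta$,
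$$\operatorname{Var}Z\ge\nu(T^2)V_m\ge\frac{1-\delta}{\delta}\,T(0)^2V_m.$$
Thus $V_{m+1}$ is at least the minimum mean square error in estimating $X^*$ from $\sqrt\omega X^*+\xi$, where $\xi$ is an independent standard Gaussian and $\omega=\delta/((1-\delta)V_m)$. Bounding the posterior mean by the posterior probability that $X^*=1$ shows that this error is at least
$$\epsilon\left(1-\mathbb E\min\{1,\delta e^{\omega/2+\sqrt\omega\xi}\}\right).$$

Fix $a\in(1/(1+\eta),1)$. If $V_m\ge a\epsilon$, then $\omega/2\le(1-c)\ln(1/\delta)$ with $c=c(a,\eta)>0$. For small $\delta$, the last display is then at least $a\epsilon$. By induction $\sigma_*^2\ge a\epsilon$. ∎

**Proof of Proposition 5.6.** The null vector is that of [BLM, BLLMR]. Identify the indices with $\mathbb F_2^{\log_2N}$, and take a subspace $V$ whose index $q$ satisfies $q\to\infty$ and $q=o(\ln N)$. The $N/q$ cosets of $V^\perp$ avoid $\Omega$ independently, each with probability $(1-\delta)^q$, so w.h.p. one of them does. The corresponding character, restricted to $V$, is a null vector $h$ with entries $\pm1$ on $V$ and zero elsewhere.

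Let $x$ minimize $\|Ax-b\|$ among vectors with at most $k-|V|$ nonzero entries outside $V$. Let $\Gamma\supseteq V\cup\operatorname{supp}x$ have size $k$, and put $w=A^T(b-Ax)$. Then $w_\Gamma=0$.

As in [BE], we exchange an index $i\in\Gamma\setminus V$ for an index $j\notin\Gamma$, giving the latter the value $u$. By (2.3), for some $\mu=o(1)$ and all $u$,
$$0\le-uw_j+\tfrac12(1+\mu)(x_i^2+u^2).$$
Hence $|w_j|\le(1+\mu)|x_i|$. Since $\alpha(1+\mu)<1$, the vector $x+\tau h$ is a fixed point for all large $\tau$. ∎

## 6 Conclusions and future directions

A single recursion describes the average-case behaviour of constant-stepsize IHT. It gives the exact region of dimension-free linear convergence for Gaussian and Rademacher matrices. It also yields exact recovery from subsampled transforms in a regime where neither the RIP nor uniqueness of the fixed point is available.

The main remaining problem is to remove the constant $c_*$ from Theorem 5.4. Each thresholding step costs a Hölder exponent in our comparison, which limits it to $O(\ln\ln N)$ steps. Within that time the error must fall to a negative power of $\ln N$. We have also not treated noise or the normalized variant of IHT, nor shown that the set $\{\sigma_*=0\}$ is monotone in $\rho$.

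## Appendix A. A central limit theorem for smooth iterations

In this appendix $G$ is deterministic and satisfies H.2, $N$ is large, and $C$ denotes absolute constants.

For $0\le s<m\le t$, let $Q_{ms}$ be a polynomial of degree at most $t$, with coefficients bounded by $K$ and $\nu(Q_{ms})=0$. Let $F^s:\mathbb R^{s+1}\to\mathbb R$ be smooth and odd, with partial derivatives of orders $1$, $2$ and $3$ bounded by $K$. Starting from a standard Gaussian vector $u^0\in\mathbb R^N$, define
$$u^m=\sum_{s<m}Q_{ms}(G)\,F^s(u^0,\dots,u^s),\tag{A.1}$$
where $F^s$ acts entrywise.

We assume that there is a centred Gaussian vector $U=(U^0,\dots,U^t)$, with $U^0$ standard and independent of the other coordinates, such that for $m,m',r\ge1$
$$\mathbb E[U^mU^{m'}]=\sum_{s,s'}\nu(Q_{ms}Q_{m's'})\,\mathbb E[F^s(U)F^{s'}(U)],\qquad\mathbb E\,\partial_rF^s(U)=0.\tag{A.2}$$

**Proposition A.1.** *W.h.p., the empirical distribution of the rows $u_i=(u_i^0,\dots,u_i^t)$ is within quadratic Wasserstein distance $K^{-4}$ of the law of $U$.*

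**Roadmap.** We use Stein's method in the form developed in [Ch]. This reduces the problem to showing that products of Jacobians are entrywise close to multiples of the identity. Lemma A.2 expands these products, and Lemma A.3 bounds the terms.

We need two standard facts about smooth functions of a standard Gaussian array $\Xi$. Let $\Xi_\kappa=\kappa\Xi+\sqrt{1-\kappa^2}\,\Xi'$, where $\Xi'$ is an independent copy. Then, for $p\ge2$,
$$\|f-\mathbb Ef\|_p\le C\sqrt p\,\big\|\|\nabla f\|\big\|_p,\qquad\operatorname{Cov}(f_1,f_2)=\int_0^1\mathbb E\langle\nabla f_1(\Xi_\kappa),\nabla f_2(\Xi)\rangle\,d\kappa.\tag{A.3}$$

**Replicas.** Let $\Xi$ be $N\times q$, with $q$ arbitrary. For a unit vector $\theta\in\mathbb R^q$, let $u^m(\theta)$ be the result of (A.1) started from $\Xi\theta$. It is an odd function of $\Xi$. Let $J^m(\theta)$ be its Jacobian with respect to the starting vector. Then $J^0=I$ and
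$$J^m=\sum_{r\le s<m}Q_{ms}(G)D_{sr}J^r,\qquad D_{sr}=\operatorname{diag}\big(\partial_rF^s(u_i)\big).\tag{A.4}$$
Evaluating the replica $\theta$ at $\Xi_\kappa$ gives a replica $\theta_\kappa$ of the array $(\Xi,\Xi')$, with $\theta_\kappa\cdot\theta'=\kappa\,\theta\cdot\theta'$. Moreover
$$\big\langle\nabla u^m_a(\theta)(\Xi_\kappa),\nabla u_b^{m'}(\theta')(\Xi)\big\rangle=(\theta\cdot\theta')\big(J^m(\theta_\kappa)J^{m'}(\theta')^T\big)_{ab}.\tag{A.5}$$

For $\theta\cdot\theta'=\kappa$, define jointly Gaussian copies $U(\theta),U(\theta')$ of $U$ by their cross-covariance $\Sigma(\kappa)$. We set $\Sigma_{00}=\kappa$, $\Sigma_{0m}=\Sigma_{m0}=0$ for $m\ge1$, and recursively
$$\Sigma_{mm'}=\sum_{s,s'}\nu(Q_{ms}Q_{m's'})\,\mathbb E[F^s(U(\theta))F^{s'}(U(\theta'))].$$
At each stage the joint covariance is a Gram matrix, so this is well defined. Oddness gives $\Sigma(0)=0$. Gaussian interpolation shows inductively that $\Sigma$ is continuously differentiable, and that for $m,m'\ge1$
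$$\Sigma'_{mm'}=\sum_{r\le s<m}\ \sum_{r'\le s'<m'}\nu(Q_{ms}Q_{m's'})\,\mathbb E[\partial_rF^s(U(\theta))\,\partial_{r'}F^{s'}(U(\theta'))]\,\Sigma'_{rr'}.\tag{A.6}$$

**Words.** We use three kinds of matrices.

* A *block* is a matrix $Q(G)$, where $Q=Q_{ms}$ or $Q=Q_{ms}Q_{m's'}-\nu(Q_{ms}Q_{m's'})$. By H.2, it has norm at most $K^4$ and entries at most $K^4N^{-1/2}$.
* A *letter of level $s$* is a matrix $\operatorname{diag}\big(d(u_i(\theta),u_i(\theta'))\big)$. Here $d$ is even, depends only on coordinates of index at most $s$, and satisfies $\mathbb E\,d(U(\theta),U(\theta'))=0$. We require $d$ and its partial derivatives of orders $1$ and $2$ to be bounded by $K^3$.
* A *word* is an alternating product $W=Q_0D_1Q_1\cdots D_\ell Q_\ell$ of blocks and letters, with $0\le\ell\le2t$. If the letters have levels $s_j$, its *weight* is $|W|=\sum_j3^{s_j}$.

By (A.2), $D_{sr}$ is a letter of level $s$ when $r\ge1$. Words are even functions of $\Xi$. Words and Jacobians have norm at most $K^{Ct}$.

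**Lemma A.2.** *The matrix $J^m(\theta)J^{m'}(\theta')^T-\Sigma'_{mm'}(\theta\cdot\theta')I$ is a linear combination of matrices $W$, $D_{sr}(\theta')W$ and $WD_{sr}(\theta)$, where $W$ is a word with $|W|\le\frac12(3^m+3^{m'})-1$. The absolute values of the coefficients sum to at most $K^{Ct}$.*

*Proof.* By (A.4), $J^m$ is a sum of at most $4^m$ products $Q_1D_1\cdots Q_\ell D_\ell$. Every $D_j$, except possibly the last, is a letter. The levels are distinct and less than $m$, so their total weight is at most $(3^m-1)/2$.

Multiply one such product by the transpose of another, and work outwards from the middle. Write the central product of two diagonal matrices as its Gaussian mean plus a letter, whose level is the larger of the two levels. The letter yields a word. The mean leaves two adjacent blocks, whose product is its $\nu$-mean plus a block. The block yields a word, and the mean leaves two adjacent diagonal matrices again.

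Continue until one side is exhausted. If the two lengths differ, what remains is a word with one extra diagonal factor at an end. If they agree, a scalar remains. The sum of these scalars satisfies the recursion (A.6) with the same initial values, so it equals $\Sigma'_{mm'}$. ∎

**Lemma A.3.** *There is an absolute constant $C_0$ such that, for every $q$, every word $W$ and every $p\ge K$,*
$$\Big\|\max_{i,j}|W_{ij}|\Big\|_p\le p^{4+C_0t|W|}N^{-1/2}.\tag{A.7}$$

*Proof.* We use induction on $|W|$, for all $q$ at once. Words of weight zero are blocks. The constants $C$ below do not depend on $C_0$.

*Step 1: Gaussian approximation.* Suppose (A.7) holds for weights at most $3^s-1$. Let $v$ list the coordinates of index at most $s$ of $(u_i(\theta),u_i(\theta'))$, and let $V$ be the corresponding Gaussian vector. We claim that, if the second partial derivatives of $\psi$ are bounded by $1$, then
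$$|\mathbb E\psi(v)-\mathbb E\psi(V)|\le K^{C_0t(3^s-1)+Ct}N^{-1/2}.\tag{A.8}$$

Since $\mathbb Ev=0$, (A.3) gives $\mathbb E[v_xh(v)]=\sum_y\mathbb E[\Theta_{xy}\partial_yh(v)]$ for smooth Lipschitz $h$. Here each $\Theta_{xy}$ is an integral over $\kappa$ of (A.5) with $a=b=i$. By Lemma A.2, its scalar part is
$$\int_0^1(\theta\cdot\theta')\,\Sigma'_{mm'}(\kappa\,\theta\cdot\theta')\,d\kappa=\Sigma_{mm'}(\theta\cdot\theta'),$$
which is $\mathbb E[V_xV_y]$. The remainder is bounded in $L^1$ by (A.7). Taking $V$ independent of everything else,
$$\frac d{d\tau}\mathbb E\psi(\sqrt\tau v+\sqrt{1-\tau}V)=\frac12\sum_{x,y}\mathbb E\big[(\Theta_{xy}-\mathbb E[V_xV_y])\,\partial_{xy}\psi(\sqrt\tau v+\sqrt{1-\tau}V)\big].$$
This proves (A.8).

*Step 2: Fluctuations.* Cut $W$ at its $l$th letter, as $W=W_l'D_lW_l''$. For a vector $y$ held fixed,
$$\nabla(Wy)_i=\sum_l\sum_b(W_l')_{ib}(W_l''y)_b\,\nabla(D_l)_{bb}.$$
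The diagonal of $D_l$ is a $K^{Ct}$-Lipschitz function of $\Xi$ in the Euclidean norms. Let $\mu^-(W)$ be the largest absolute entry of any proper subword of $W$. Then
$$\|\nabla(Wy)_i\|\le K^{Ct}\mu^-(W)\|y\|,\tag{A.9}$$
and likewise for $W^T$. By (A.3) and the inductive hypothesis,
$$\|W_{ij}-\mathbb EW_{ij}\|_p\le p^{C_0t(|W|-1)+Ct}N^{-1/2}.\tag{A.10}$$

*Step 3: A gain from parity.* Let $W^1,W^2,W^3$ be words of total weight at most $|W|-1$. Let $o\in\mathbb R^N$ be an odd, $K^{Ct}$-Lipschitz function of the Gaussian array, with entries bounded by $K^C$. We claim that
$$\zeta=\sum_bo_bW^1_{ab}W^2_{ab}W^3_{bj}\qquad\text{satisfies}\qquad\|\zeta\|_2\le K^{C_0t(|W|-1)+Ct}N^{-1}.\tag{A.11}$$

Since $\zeta$ is odd, it has mean zero, and it suffices to bound its gradient. Let $\mu_x$ be the largest absolute entry of $W^x$ and its subwords. Differentiating $o$ contributes at most
$$K^{Ct}\big\|(W^1_{ab}W^2_{ab}W^3_{bj})_b\big\|\le K^{Ct}\mu_1\mu_2.$$
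When we differentiate a word $W^x$, the remaining factors form a vector of norm at most $K^{Ct}\mu_y$ with $y\ne x$. By (A.9), this contributes at most $K^{Ct}\mu_x\mu_y$. The Poincaré inequality, the Cauchy–Schwarz inequality and the inductive hypothesis with $p=K$ give (A.11).

*Step 4: The mean.* Write $W=Q_0D_1\widetilde W$, and let $d_a$ be the diagonal entries of $D_1$. Then
$$\mathbb EW_{ij}=\sum_a(Q_0)_{ia}\,\mathbb Ed_a\,\mathbb E\widetilde W_{aj}+\sum_a(Q_0)_{ia}\operatorname{Cov}(d_a,\widetilde W_{aj}).$$
The first sum is at most $K^{Ct}\max_a|\mathbb Ed_a|$ in absolute value. Since $3^{s_1}-1\le|W|-1$, we may bound it by (A.8).

For the covariance, apply (A.3) and (A.5), and differentiate $\widetilde W=W'D_lW''$ at each of its letters. We obtain $O(t^3)$ terms. Each is the mean of a factor bounded by $K^3$ times
$$\sum_b\big(J^m(\theta_\kappa)J^{m'}(\theta')^T\big)_{ab}\,W'_{ab}\,o_b\,W''_{bj}.$$
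Here $m\le s_1$, $m'\le s_l$, and $o_b$ is a first derivative of the function defining $D_l$, so it is odd.

Insert Lemma A.2. The scalar term leaves $W'_{aa}o_aW''_{aj}$, which obeys the bound in (A.11) by the inductive hypothesis. In the other terms, an extra diagonal factor at $a$ is bounded by $K$. An extra factor at $b$ is even and can be absorbed in $o$. The total weight of the three words is at most
$$\tfrac12(3^{s_1}+3^{s_l})-1+|W'|+|W''|\le|W|-1,$$
so (A.11) applies. Since $\sum_a|(Q_0)_{ia}|\le K^4\sqrt N$, we conclude that
$$|\mathbb EW_{ij}|\le K^{C_0t(|W|-1)+Ct}N^{-1/2}.$$

Combine this with (A.10). The maximum over $i,j$ costs a factor $N^{2/p}\le2$. Taking $C_0$ larger than the accumulated constant $C$ closes the induction. ∎

**Proof of Proposition A.1.** By Lemma A.3, (A.8) holds with $s=t$, and its right side is $N^{-1/2+o(1)}$. Suppose the first and second partial derivatives of $\psi$ are bounded by $1$. Then $N^{-1}\sum_i\psi(u_i)$ is $K^{Ct}N^{-1/2}$-Lipschitz, and so
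$$\mathbb E\Big|N^{-1}\sum_i\psi(u_i)-\mathbb E\psi(U)\Big|\le N^{-1/3}.$$
The fourth moments of $u_i$ and of $U$ are at most $K^{Ct}$, by (A.3) and (A.2) respectively.

Let $d=t+1$ and $r=N^{-1/(30d)}$. Convolve both distributions with $\mathcal N(0,r^2I_d)$, which moves each by at most $r\sqrt d$. The resulting densities satisfy $\mathbb E|f_1(x)-f_2(x)|\le r^{-d-2}N^{-1/3}$. Their squared Wasserstein distance is at most $2\int\|x\|^2|f_1-f_2|\,dx$ [Vi, Theorem 6.15]. Splitting the integral at $\|x\|=1/r$ bounds its mean by
$$2^{d+1}r^{-2d-4}N^{-1/3}+r^2K^{Ct}.$$
Both this quantity and $r^2d$ are $o(K^{-8})$. Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 4.3

**Roadmap.** We smooth the state evolution without changing its Gaussian covariance. Proposition A.1 then produces an approximate trajectory of IHT, and we show that the true trajectory stays near it. Throughout, we condition on a matrix satisfying H.2 and use the bounds of Lemma 4.1.

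**Lemma B.1 (Stability of thresholding).** *Let $m<t$ and $\|Y'-Y^m\|_2\le\eta\le1$. Let $\chi\in[0,1]$ be a random variable of one of two kinds:*

*(i) $\chi=0$ where $|Y'|\le\tau_m$, and $\chi=1$ where $|Y'|\ge\tau_m+\sqrt\eta$;*

*(ii) $\chi=\mathbf 1_S$, where $|\mathbb P(S)-\epsilon|\le\eta$, and $S$ contains or is contained in $\{|Y'|>\tau_m\}$.*

*Then $\|\chi Y'-X^{m+1}\|_2\le L^2\eta^{1/8}$.*

*Proof.* The event that $|Y'-Y^m|>\sqrt\eta$ or $\big||Y^m|-\tau_m\big|\le2\sqrt\eta$ has probability at most $9L\sqrt\eta$. Outside it, $\mathbf 1\{|Y^m|>\tau_m\}$ agrees with $\mathbf 1\{|Y'|>\tau_m\}$, and in case (i) also with $\chi$. In case (ii), the nesting shows that $S$ differs from $\{|Y'|>\tau_m\}$ by an event of probability at most $\eta+9L\sqrt\eta$. In both cases, Hölder's inequality bounds the error by $\eta+\|Y^m\|_4(19L\sqrt\eta)^{1/4}$. ∎

Put $U=(g,Z^0,\dots,Z^{t-1})$ and $\eta_*=\exp(-(\ln N)^{0.4})$. Note that $8^t\le(\ln N)^{0.035}$.

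**Lemma B.2 (Smoothing).** *There are smooth odd functions $\widetilde F^s$ of $(g,Z^0,\dots,Z^{s-1})$, for $s<t$, whose partial derivatives of orders $1$ to $3$ are bounded by $K$, and which satisfy*
$$\|\widetilde F^s-F^s\|_2\le\eta_*,\qquad\Pi\widetilde F^s=0,\qquad\mathbb E[\widetilde F^s\widetilde F^{s'}]=\mathbb E[F^sF^{s'}].$$

*Proof.* Let $h=\exp(-(\ln N)^{0.45})$. Truncate $\phi$ at $\pm h^{-1/4}$ and mollify it with an even kernel at scale $h$. This gives an odd function $\hat\phi$ whose first three derivatives are $O(h^{-4})$. Since $\phi$ is monotone and $X^*$ has a fourth moment, $\|\hat\phi(g)-X^*\|_2\le Ch^{1/4}$.

Let $\chi_m$ be a smooth even cutoff at scale $h$, equal to $0$ for $|y|\le\tau_m$ and to $1$ for $|y|\ge\tau_m+h$. Keeping all coefficients and the variables $Z^r$ unchanged, put $\hat F^0=-\hat\phi(g)$ and
$$\hat Y^m=\hat\phi(g)+\sum_s\nu(R_{ms})\hat F^s+Z^m,\qquad\hat F^{m+1}=\chi_m(\hat Y^m)\hat Y^m-\hat\phi(g)-\sum_ra_{mr}Z^r.$$
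By the chain rule, the derivatives of orders $1$ to $3$ are at most $(L/h)^{Ct}=K^{o(1)}$. By Lemma B.1(i), an error bound $\eta\ge h^{1/4}$ at one step becomes at most $L^5\eta^{1/8}$ at the next. Hence $\|\hat F^s-F^s\|_2\le\exp(-(\ln N)^{0.41})$ for all $s<t$.

Now replace $\hat F^s$ by $\hat F^s-\Pi\hat F^s$. This subtracts a combination of $Z^0,\dots,Z^{s-1}$ with coefficients $o(1)$, and does not increase the error. Let $T$ and $\hat T$ be the lower triangular Cholesky factors of the Gram matrices of $(F^s)$ and $(\hat F^s)$. The first Gram matrix has spectrum in $[1/L,L]$, so $\|T\hat T^{-1}-I\|\le L^C\exp(-(\ln N)^{0.41})$. The family $\widetilde F=T\hat T^{-1}\hat F$ has all the required properties. ∎

**Proof of Theorem 4.3.** Write $x_i^*=\phi(u_i^0)$ with $u^0$ standard Gaussian. Run (A.1) with the functions $\widetilde F^s$ and the polynomials $Q_{m+1,s}=R_{ms}-\nu(R_{ms})$. Let $f^s=\widetilde F^s(u^0,\dots,u^s)$.

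The first identity in (A.2) holds because the Gram matrix is unchanged. The second follows from $\Pi\widetilde F^s=0$ by Gaussian integration by parts, since $U$ is nondegenerate. So w.h.p. the conclusion of Proposition A.1 holds. Also, w.h.p. $|k/N-\epsilon|\le N^{-1/3}$ and, by Markov's inequality, $\|f^0+x^*\|\le\sqrt{\eta_*N}$. Fix such an outcome.

On an auxiliary probability space, couple $U$ with a uniform index $I\in\{1,\dots,N\}$ so that $u_I-U$ has $L^2$ norm at most $K^{-4}$. Every vector $x\in\mathbb R^N$ then gives a random variable $x_I$, with $\|x_I\|_2=\|x\|/\sqrt N$. By Lemma B.2,
$$\|f^s_I-F^s\|_2\le2\eta_*,\qquad\|x_I^*-X^*\|_2\le2\sqrt{\eta_*}.$$

For $m<t$, let $\hat e^m$ be the vector obtained from $\mathbf e_m$ by substituting $G$ for $\lambda$ and $f^s$ for $F^s$. This substitution takes $\mathbf w_r^\circ$ to $u^{r+1}$. Definition 2.2 therefore gives the exact identities
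$$\hat e^m=f^m+\sum_{r<m}a_{m-1,r}u^{r+1},\qquad M\hat e^m=\sum_s\nu(R_{ms})f^s+u^{m+1}.$$
So $\hat e^m_I$ is within $\sqrt{\eta_*}$ of $X^m-X^*$ in $L^2$, and $(M\hat e^m)_I$ is within $\sqrt{\eta_*}$ of $Y^m-X^*$.

Put $\beta_m=\|x_I^m-X^m\|_2+\sqrt{\eta_*}$. Then $\|e^m-\hat e^m\|\le C\beta_m\sqrt N$. Since $\|M\|\le1+\alpha B$, it follows that $\|y_I^m-Y^m\|_2\le C\beta_m$. Lemma B.1(ii), with $S=\{I\in\Gamma^{m+1}\}$, gives $\beta_{m+1}\le L^3\beta_m^{1/8}$. Therefore, for all $m\le t$,
$$\beta_m\le L^4\eta_*^{8^{-t}/2}\le\exp\left(-(\ln N)^{0.35}\right).$$
Finally, $\big|N^{-1/2}\|e^m\|-\sigma_m\big|\le2\beta_m$. ∎
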